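# Collaboration on an Anonymous Billboard: How Long Must Posts Stay Linked?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reputation model of Awerbuch, Patt-Shamir, Peleg and Tuttle, $n$ players search for a good object by probing objects at unit cost and posting on a shared billboard. A fraction $\beta$ of the objects are good, a fraction $\alpha$ of the players are honest, and the other players are Byzantine. Every post carries the permanent identity of its author. We ask how much of that identity is needed.

Our billboard is anonymous: it reveals only which posts have a common author within each epoch of $L$ rounds. The adversary is computationally unbounded and sees all coin flips made so far, including those of the current round. Waiting is free, and players may keep taking part after finding a good object. We prove that, given a public coin, the optimal expected number of probes per honest player is

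$$\Theta\left(\frac1{\alpha\beta n}+\min\Big\{\frac1\alpha,\frac1\beta\Big\}+\Big(\frac1\alpha-L\Big)^{+}\log^{+}\frac\alpha\beta\right).$$

For fixed $\alpha$ and one good object among $n$, this is $\Theta(\log n)$ if $L<1/\alpha$ and $\Theta(1)$ if $L\ge1/\alpha$. The algorithm need not know $\alpha$. When the good object is unique, the bound also holds without a public coin for the cost averaged over the honest players. Finally, if players must leave once they are satisfied and $L\le 1/\alpha-2$, the optimal cost is $\Theta(1/\beta)$, the cost of searching alone.

## 1 Introduction

A marketplace that publishes reviews under permanent names also publishes its customers' purchase histories. A natural remedy is to let authors start afresh at regular intervals, while limiting how much each may post. But a fresh start also clears the record of every liar. This paper determines, in a simple model of collaborative search, what such a policy costs the honest users.

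### 1.1 Our model

We start from the model of Awerbuch, Patt-Shamir, Peleg and Tuttle [3]. There are $n$ players, of which $\alpha n$ are honest, and $m$ objects, of which $\beta m$ are good. In each round a player may probe one object, paying one unit to learn whether it is good, and may post on a billboard. Every honest player wants to find a good object cheaply.

Their algorithm DISTILL has individual cost $O\big(\frac1\alpha\frac{\log n}{\log\log n}\big)$ when $m=n$. Its analysis rests on each player having one vote in the entire execution, a rule enforced by the identity tags on the billboard.

We weaken the tags. Time is divided into *epochs* of $L$ rounds, and the posts of one player in one epoch form a *thread*. The billboard shows the threads but not their authors. For $L=1$ every post stands alone, and for $L=\infty$ all posts of a player are linked. How large must $L$ be before anonymity stops raising the cost?

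We count probes rather than rounds. Unlike [3], we let a player continue after finding a good object. Section 5.3 shows that this is essential when epochs are short.

### 1.2 Our results

Logarithms are to base 2. Write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$, and define

$$F=\frac1{\alpha\beta n}+\min\Big\{\frac1\alpha,\frac1\beta\Big\}+\Big(\frac1\alpha-L\Big)^{+}\log^{+}\frac\alpha\beta .$$

Our main result is that, with a public coin and against the full-information adversary of Section 2, the optimal individual cost is $\Theta(F)$. The constants are absolute. The first two terms are the lower bounds of [3]. The third is the price of anonymity, and it vanishes exactly at $L=1/\alpha$.

Section 3 proves the lower bound. It covers all algorithms, including those that use negative reports and those in which players try to relink their threads by claiming authorship. For $\beta=1/n$, $\alpha\ge n^{-1/2}$ and $L\le1/(2\alpha)$, it is $\Omega(\frac1\alpha\log n)$. This was the cost known before DISTILL [2], so short epochs undo the whole improvement of [3].

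Section 4 gives a matching algorithm, SIFT. For $L\ge1/\alpha$, its number of probes meets the lower bounds that [3] proved for permanent identities. It does not improve on the running time of DISTILL.

The following informal example shows where the threshold comes from. Let $\alpha=1/3$, with one good object among $n$.

If $L=2$, the adversary shadows each honest thread with an exact copy. When the honest player probes a candidate in the second round, the copy reports the opposite outcome. A false report of success must be kept up in later epochs, since a true finder could repeat its claim. The adversary has $n/3$ spare threads for this. They run out only after $\Omega(n)$ probes, and it then frees about half of them by giving up half of the candidates. This can be repeated $\Omega(\log n)$ times.

If $L=3$, players can use one round to apply to a small random committee and two more to probe candidates. The dishonest members outnumber the honest ones two to one. That is exactly enough to give every bad candidate as many votes as the good one receives. To break the tie, a few players who have found the good object say so in every epoch instead of applying. The adversary must match them for every bad candidate, and the threads it spends on this cannot vote. A very small advantage is enough, and the cost of creating it is summable over all halvings of the candidate list.

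Section 5 treats unknown $\alpha$, private coins, and players who leave.

### 1.3 Related work

The billboard model was introduced in [2], and its synchronous version in [3]. For constant $\alpha$ and $m=n$, the lower bounds of [3] are constant. Augustine et al. [1] study the closely related task of finding a 1 in an external array with Byzantine machines. They use committees and blacklisting, assume permanent identifiers, and give bounds up to polylogarithmic factors. We know of no earlier bound for this search problem in terms of how long posts stay linked.

Friedman and Resnick [8] show that freely replaceable pseudonyms carry a social cost in a repeated game. Delporte-Gallet et al. [5] determine how many distinct identifiers Byzantine agreement needs. Karimireddy, He and Jaggi [9] show that Byzantine-robust stochastic optimization can fail to converge if the algorithm cannot follow workers across rounds. Meister and Valiant [10] relate the tolerable fraction of bad evaluators to the number of items each evaluator rates, for a different recovery task. Periodic anonymous authentication [4] is a cryptographic way of limiting users in each period without identifying them.

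Our proofs borrow several ideas. Dishonest players that simulate honest ones are a standard device [7], used in this model in [3, Theorem 2]. Filtering a candidate list by a vote threshold comes from DISTILL. Choosing a lightly loaded bin as a committee is due to Feige [6]. What we add is the accounting of threads that makes the upper and lower bounds meet.

## 2 Model

There are $n$ players, of which $h=\alpha n\ge1$ are honest, and $m$ objects.

### 2.1 System environment

An execution proceeds in synchronous rounds. In a round, a player reads the billboard, flips private coins, optionally probes one object, and posts one message. A message is an arbitrary string and may be empty.

Rounds are grouped into consecutive epochs of $L\ge1$ rounds. A player's *thread* is the sequence of its posts so far in the current epoch. After each round, the billboard permanently records

- the multiset of the $n$ threads, and then
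- a fresh random string, the *public coin*.

Players have unlimited memory. They may have identifiers and mention them in posts, but the billboard does not certify such claims. It also issues no receipts, so a player cannot distinguish its own thread from an identical one.

### 2.2 Object model

Exactly $\beta m$ objects are good. For convenience, $M=1/\beta$ is an integer. A probe costs one unit and reveals whether the object is good; this is *local testing* in the terminology of [3]. Algorithms know $n,m,\beta,L$ and, except in Section 5.1, $\alpha$.

### 2.3 Player model

The adversary fixes the good objects and the dishonest players in advance. It is computationally unbounded. It chooses the dishonest posts of a round knowing all coins flipped so far, including the honest players' private coins of that round. It does not know future coins.

An algorithm must ensure that, with probability 1, every honest player eventually probes a good object. A player may go on posting and probing afterwards, and all its probes are charged. The *individual cost* is the expected number of probes of an honest player, maximized over players and adversaries. The *mean cost* averages over the honest players instead, so it is at most the individual cost.

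## 3 Lower Bounds

All bounds in this section hold for the mean cost. Partition the objects into $M$ *blocks* of size $\beta m$. The good objects will be those of one block $g$.

For an honest player $j$ and a block $x$, the *copy* $j_x$ is a simulation of $j$, using $j$'s coins, in which exactly the probes in block $x$ are answered "good." In the *null copy* $j_0$, all probes are answered "bad." All copies read a *virtual billboard*, which has $n$ threads and the real public coin, and which the adversary builds round by round. The copies $j_x$ and $j_0$ act identically until $j_0$ first probes block $x$. From that probe on, we call the pair $(j,x)$ *split*.

**Lemma 1** *Suppose that in every round up to $T$, the virtual threads include, as a sub-multiset, the threads of the $h$ copies $j_g$. Then the adversary can make the real billboard equal the virtual one through round $T$. Each honest player $j$ then acts as $j_g$, up to and including its probe in round $T+1$.*

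**Proof:** Use induction on the round. If the billboards agree so far, then $j$ and $j_g$ make the same probe and the same post. Remove the $h$ honest threads from the virtual multiset of this round. Deleting the last post from each remaining thread gives the multiset left over in the previous round, or $n-h$ threads of length zero at the start of an epoch. These are the threads that the dishonest players hold, so they can extend them as required. □

We will use one consequence twice. Suppose that $g$ is uniform in a set $S$ and that, for fixed coins, the billboard is the same for all $g\in S$. Then the probe sequence of $j_0$ is independent of $g$, so

$$\text{each honest player makes at least } (|S|+1)/2 \text{ expected probes.}\tag{1}$$

The first two terms of $F$ are due to [3, Theorems 1 and 2]. We recall the arguments in the form needed here.

**Theorem 2** *Every algorithm has mean cost at least $\frac1{2\alpha\beta n}$ and at least $\frac12\min\{\frac1\alpha,\frac1\beta\}$.*

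**Proof:** If $g$ is uniform and the dishonest players are silent, the honest players together need at least $M/2$ expected probes to hit $g$. This gives the first bound.

For the second, let $g$ be uniform in a set $S$ of $\min\{M,\lfloor n/h\rfloor\}$ blocks. Give a virtual thread to every copy $j_x$ with $x\in S$, and leave the other threads empty. Apply Lemma 1 and (1). □

That construction pays for every copy from the start. On an anonymous billboard, a copy needs no thread of its own until the epoch in which it splits. This gives the new term.

**Theorem 3** *If $L<1/\alpha$, every algorithm has mean cost at least $\frac14\big(\frac1\alpha-L\big)\big\lfloor\log\frac\alpha\beta\big\rfloor$.*

**Proof:** Let $s=n-Lh>0$ and $J=\lfloor\log(\alpha M)\rfloor$. We may assume $J\ge1$. For $0\le i\le J$, put $c_i=2^{J-i}\lfloor M/2^J\rfloor$. For $i<J$ we have $c_i>M/2^J\ge1/\alpha$, and hence

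$$hc_i>s.\tag{2}$$

Choose a uniformly random chain $S_0\supset S_1\supset\dots\supset S_J$ of sets of blocks with $|S_i|=c_i$. Choose $g$ uniformly in $S_J$.

*The adversary.* It works in phases, beginning with phase 0. In the first round of every epoch, after the probes and before the posts, it counts the split pairs $(j,x)$ with $x\in S_i$, where $i$ is the current phase. If there are more than $s$, phase $i$ ends and phase $i+1$ begins, and the check is repeated at once. When phase $J$ begins, the simulation stops and the dishonest players fall silent.

Otherwise the checks finish in some phase $i<J$, and the virtual threads of this epoch are as follows.

- For each split pair $(j,x)$ with $x\in S_i$, one thread follows $j_x$.
- For each honest $j$, exactly $L$ threads begin by following $j_0$. Whenever a further pair $(j,x)$ with $x\in S_i$ splits, one of the threads still following $j_0$ switches to $j_x$.
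- All other threads are empty.

The first two items use at most $s+Lh=n$ threads. Switches occur only in rounds $2,\dots,L$, at most once per round for each $j$. So some thread follows $j_0$ throughout the epoch. A thread that switches to $j_x$ is a correct thread of $j_x$, since the two copies agreed until then.

Thus every copy $j_x$ with $x\in S_i$ is represented among the threads assigned to $j$. Since $g\in S_i$, Lemma 1 applies for as long as the simulation runs.

*Every phase ends.* Fix $i<J$, and condition on all coins and on $S_0,\dots,S_i$. These determine the virtual execution through the end of phase $i$, and $g$ is still uniform in $S_i$.

Suppose that phase $i$ begins but never ends. By (2), some pair $(j,x)$ with $x\in S_i$ never splits. With conditional probability $1/c_i$ we have $g=x$, and then $j$ never finds a good object. The algorithm is correct with probability 1, so this situation has probability 0. Hence phases $0,\dots,J-1$ all end almost surely.

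*Every phase costs $s/4$ probes.* Keep the same conditioning and write $c=c_i$. Let $x_1,\dots,x_{d_j}$ be the distinct blocks of $S_i$ that $j_0$ has probed by the end of phase $i$, in order of first probe. Then $d_j\le c$ and $\sum_jd_j>s$.

Charge the pair $(j,x_r)$ to phase $i$ if

$$g\notin\{x_1,\dots,x_r\}\quad\text{and}\quad x_r\notin S_{i+1}.$$

By the first condition, the real player $j$ did probe block $x_r$. By the second, $x_r\in S_i\setminus S_{i+1}$, so no pair is charged to two phases.

Given $g$, the set $S_{i+1}$ is a uniformly random half of $S_i$ containing $g$. Hence $(j,x_r)$ is charged with probability $\frac{c-r}{c}\cdot\frac{c/2}{c-1}$. The expected charge of player $j$ is therefore

$$\sum_{r=1}^{d_j}\frac{c-r}{2(c-1)}=\frac{d_j(2c-d_j-1)}{4(c-1)}\ge\frac{d_j}4 .$$

Summing over players and phases gives at least $Js/4$ expected honest probes. Some fixed chain and block $g$ give at least this many. Dividing by $h$ proves the theorem, since $s/h=1/\alpha-L$. □

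## 4 An Optimal Search Algorithm for Anonymous Players

Algorithm SIFT appears in Figure 1. It maintains a list $C$ of candidates. The list is computed from the billboard, so all honest players agree on it. We speak of *entries* of the list, because an object may appear twice. The list is halved repeatedly until every player can afford to probe all of it.

A halving first recruits *witnesses*, players who have probed the good entry, and then runs a series of tests. In a test, each thread opens either as a witness or as a *volunteer* for a committee. An entry survives only if it has enough witnesses and, when a committee is used, enough committee votes. A thread cannot supply both.

If $L>\lceil1/\alpha\rceil$, we cut each epoch into pieces of $\lceil1/\alpha\rceil$ rounds, treat the pieces as epochs, and ignore leftover rounds. This does not change $F$. So we assume $L\le\lceil1/\alpha\rceil$.

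**Notation 4** *Let $a=1/\alpha$, $w=L-1$, $s=(n-Lh)^+$, $d=n-h$ and $A=2^{100}$. Then*

$$w<a,\qquad d\le wh+s,\qquad s/h=(1/\alpha-L)^+.\tag{3}$$

We have not optimized constants. If $h<A^2$, each player simply probes random objects until it succeeds, at expected cost $M\le A^2M/h=O(F)$. Figure 1 covers the case $h\ge A^2$.

---

**Main algorithm:** Repeat ATTEMPT until it succeeds.

**Subroutine ATTEMPT:**

1. Use the public coin to draw a list $C$ of $M$ independent uniform objects.
2. If $|C|>n/A$: call SAMPLE$(2A/h)$. In the next round every witness posts its entry. Keep the entries posted at least $A$ times in that round.
3. For $i=100,\dots,\lfloor\log h\rfloor-100$: if $|C|>n/2^{i+1}$, call HALVE$(i)$.
4. Every player probes all of $C$. The attempt succeeds if some entry is good.

**Subroutine SAMPLE$(p)$:** Each player independently probes a uniformly random subset of $C$ of size $\lfloor p|C|\rfloor$ or $\lceil p|C|\rceil$, the size being chosen to have mean $p|C|$. A player who finds a good entry in this call is a *witness* for one such entry until the next call. All other players are *volunteers*.

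**Subroutine HALVE$(i)$:** Set

$$c=\frac n{2^i},\quad \rho=\min\{i,\lfloor\log h\rfloor-i\},\quad \eta=\frac1{\rho^2},\quad k=\frac{24(s+\eta n)}c,\quad B=\rho^8,\quad R=2\rho^3 .$$

- H1. Call SAMPLE$(2k/h)$.
- H2. While $|C|>c/2$, but at most $\rho^2$ times, call TEST.
- H3. If still $|C|>c/2$, keep only the first $\lfloor c/2\rfloor$ entries.

**Subroutine TEST** (occupies the next full epoch):

- T1. In the first round, each witness posts its entry, and each volunteer posts a uniformly random *bin* in $\{1,\dots,B\}$. An entry is *attested* if at least $k$ threads open with it.
- T2. If $wh\le s$, keep the attested entries and return.
- T3. Use the public coin to draw $R$ independent uniform bins. The *committee* consists of the threads that opened with the least loaded of these bins, with ties broken by index.
- T4. In the remaining $w$ rounds, each committee member probes a uniformly random set of $w$ entries. Its last post is a *vote* for one good entry, if it found any.
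- T5. Keep the attested entries that have at least $\theta=(1-\eta)(h-3k)w/(B|C|)$ votes from committee threads.

**Figure 1.** *Algorithm* SIFT. *A post counts as at most one entry, bin or vote. Malformed posts are ignored.*

---

**Theorem 5** *With a public coin,* SIFT *has individual cost $O(F)$ against every adversary. The expected running time of each honest player is $O\big(\frac1{\alpha\beta n}+\frac1\alpha\log^3n\big)$ rounds.*

Before the proof, we combine this with Section 3. The floor in Theorem 3 matters only if $\alpha>\beta$. It then loses at most $1/\alpha$, which is the second term of $F$. So Theorems 2, 3 and 5 give the following.

**Corollary 6** *In the model of Section 2, the optimal individual cost is $\Theta(F)$. For fixed $\alpha$ and $\beta=1/n$, it is $\Theta(\log n)$ if $L<1/\alpha$ and $\Theta(1)$ if $L\ge1/\alpha$.*

We first derive Theorem 5 from the lemmas that follow it.

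**Proof of Theorem 5:** Conditional on any history, an attempt costs each honest player $O(F)$ expected probes (Lemma 7) and succeeds with probability at least $1/3$ (Lemma 9). All honest players probe the same list in Step 4, so they succeed together. The expected number of attempts is at most 3, and the cost bound follows.

As for time, Steps 1 and 2 take $O(1+M/h)$ rounds. There are at most $\log n$ calls to HALVE, each taking $O(a+\rho^2L)=O(a\log^2n)$ rounds. Step 4 takes $O(a)$ rounds, by the bound on the final list below. □

We record some facts that hold in every execution. After Step 2, $|C|\le n/A$. By H3, a call to HALVE therefore begins with $c/2<|C|\le c$, and Step 4 begins with $|C|\le\min\{M,Aa\}$. Each value of $\rho$ occurs at most twice in an attempt. Moreover,

$$\rho\ge100,\qquad \frac nc\ge2^\rho,\qquad \frac ca\ge2^\rho,\qquad \frac{24\cdot2^\rho}{\rho^2}\le k\le\frac{48n}c\le\frac{48h}{2^\rho}\le\frac h6 .\tag{4}$$

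In particular, the sampling probabilities are at most 1, and $|C|\ge6w$ in every test.

**Lemma 7** *An attempt costs a player who follows the algorithm $O(F)$ expected probes, whatever the other players do.*

**Proof:** Step 2 costs at most $2AM/h$, and Step 4 at most $A\min\{M,a\}$.

In a call to HALVE, Step H1 costs at most $2kc/h=48(s/h+\eta a)$. In a test, the bins of T3 are drawn after the player has posted its own. So it joins the committee with probability at most $R/B$, and the tests together cost at most $\rho^2(R/B)w\le\eta a$.

HALVE is called only for values of $c$ with $Aa\le c<2M$. Hence there are at most $\log^+(M/a)$ calls, and if there is any call then $a=\min\{a,M\}$. The values of $\eta$ sum to at most $2\sum_{\rho\ge100}\rho^{-2}<1$. So Step 3 costs at most

$$48\,\frac sh\log^+\frac Ma+49\min\{a,M\}=O(F).\qquad\square$$

The next lemma is where the threshold $1/\alpha$ enters. We use the Chernoff bounds

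$$\mathbf P[X<(1-\delta)\mu]\le e^{-\delta^2\mu/2},\qquad \mathbf P[X>(1+\delta)\mu]\le e^{-\delta^2\mu/3}$$

for a binomial variable $X$ with mean $\mu$ and $0<\delta\le1$.

**Lemma 8** *Suppose that a test begins with exactly one good entry $g$ in $C$, and with between $k$ and $3k$ honest witnesses, all for $g$. With probability at least $1-2e^{-\rho}$, the test keeps $g$ and keeps at most $(1-\eta)|C|$ entries.*

**Proof:** Let $c'=|C|$, and let $u$ be the number of bad entries kept. By (4), $\eta c'\ge1$. So for the size bound it suffices to show $u\le(1-2\eta)c'$. The entry $g$ is attested, and no honest player supports a bad entry.

If $wh\le s$, then (3) gives $uk\le d\le2s\le kc/12$. Thus $u\le c'/6$, and we are done.

Now let $wh>s$. Then $w\ge1$ and $n\le(w+1)h+s\le3wh$. Let $h'$ be the number of honest volunteers, so $h'\ge h-3k\ge h/2$. We may suppose that each of them draws its set of $w$ entries together with its bin, since this only gives the adversary more information.

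Let $X_b$ be the number of honest volunteers in bin $b$. Let $Y_b$ be the number of those whose set contains $g$. Both are binomial, and

$$\mathbf E X_b=\frac{h'}B\ \ge\ \mathbf EY_b=\frac{h'w}{Bc'}\ \ge\ \frac n{6Bc}\ \ge\ \frac{2^\rho}{6B}.$$

Each falls below $1-\eta$ times its mean with probability at most $\exp(-2^\rho/(12\rho^{12}))\le e^{-2\rho}$. So, except with probability $2Be^{-2\rho}\le e^{-\rho}$,

$$X_b\ge(1-\eta)h'/B\quad\text{and}\quad Y_b\ge\theta\qquad\text{for every bin }b.\tag{5}$$

Suppose that $d_1$ dishonest threads open with an entry and $d_2$ with a bin, so $d_1+d_2\le d$. The average load of a bin is $(h'+d_2)/B$. At most a fraction $1/(1+\eta)$ of the bins exceed $1+\eta$ times this average. The loads are fixed before T3. So, except with probability $(1+\eta)^{-R}\le e^{-\eta R/2}=e^{-\rho}$,

$$\text{the committee has at most }(1+\eta)(h'+d_2)/B\text{ threads.}\tag{6}$$

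Assume (5) and (6). Then $g$ is kept. The number of dishonest committee threads is at most

$$\frac{(1+\eta)(h'+d_2)-(1-\eta)h'}B\le\frac{d_2+2\eta n}B .$$

Every bad entry that is kept needs $k$ dishonest witnesses and $\theta$ dishonest votes. Therefore $uk\le d_1$ and $uB\theta\le d_2+2\eta n$. Adding these gives

$$u(k+B\theta)\le d+2\eta n.\tag{7}$$

On the other hand, using $wh\le n$, $6w\le c'$, $c'>c/2$ and (3),

$$\begin{aligned}
c'(k+B\theta)&=kc'+(1-\eta)(h-3k)w\\
&\ge kc'-3kw+wh-\eta n\\
&\ge kc/4+wh-\eta n\\
&=6s+wh+5\eta n\ \ge\ d+5\eta n .
\end{aligned}$$

Divide (7) by this inequality. Since $d\le n$ and $\eta\le1/10$,

$$\frac u{c'}\le\frac{d+2\eta n}{d+5\eta n}\le\frac{1+2\eta}{1+5\eta}\le1-2\eta .\qquad\square$$

**Lemma 9** *An attempt succeeds with probability at least $1/3$.*

**Proof:** The list of Step 1 has exactly one good entry with probability $(1-1/M)^{M-1}\ge1/e$. Condition on this, and call the entry $g$.

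In Step 2, the number of honest witnesses for $g$ is binomial with mean $2A$. So $g$ is lost there with probability at most $e^{-A/4}$.

Consider a call to HALVE that begins with $g\in C$. The number of honest witnesses recruited in H1 is binomial with mean $2k$. By (4), it lies outside $[k,3k]$ with probability at most $e^{-k/4}+e^{-k/6}\le2e^{-\rho}$.

If it lies in this range, apply Lemma 8 to each test in turn. If no test fails, $g$ is kept, and H2 ends with $|C|\le c/2$ because $(1-\eta)^{\rho^2}<1/2$. Step H3 then does nothing. So the call loses $g$ with probability at most $2e^{-\rho}+2\rho^2e^{-\rho}\le4\rho^2e^{-\rho}$.

Altogether, $g$ is lost with probability at most $e^{-A/4}+8\sum_{\rho\ge100}\rho^2e^{-\rho}<0.01$. Finally, $0.99/e>1/3$. □

## 5 Extensions

### 5.1 Unknown $\alpha$

Near the threshold, a small error in $\alpha$ can change the cost by a logarithmic factor. Halving a guess for $\alpha$, as in [3], is therefore too coarse. We double a guess for the cost instead.

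**Theorem 10** *With a public coin, individual cost $O(F)$ is achievable without knowing $\alpha$.*

**Proof:** For an integer $1\le\hat h\le n$, let $F(\hat h)$ be the value of $F$ at $\alpha=\hat h/n$. Consider an attempt with all parameters computed from $\hat h$. If $\hat h<A^2$, this means searching alone, which always succeeds.

Such an attempt costs $O(F(\hat h))$ whatever the true $h$ is, by Lemma 7. If $\hat h\le h$, it succeeds with probability at least $1/3$, since in Lemma 9 we may count the surplus honest players as dishonest. All players who follow the algorithm still succeed together.

For $t=1,2,\dots$, run up to four attempts with the least $\hat h$ satisfying $F(\hat h)\le2^t$. Skip $t$ if there is no such $\hat h$, and stop at the first success. Iteration $t$ costs $O(2^t)$. Once $2^t\ge F(h)$ we have $\hat h\le h$, so each further iteration fails with probability at most $(2/3)^4<1/4$. The expected total is $O(F(h))$. □

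### 5.2 Private coins

Without a public coin we can use Feige's rule [6] and take the lightest of all bins. The adversary may then steer one chosen player into many committees, so the guarantee concerns the mean cost.

**Theorem 11** *If exactly one object is good, the optimal mean cost is $\Theta(F)$ even without a public coin.*

**Proof:** The lower bound is proved in Section 3. For the upper bound, let $C$ be the list of all objects in Step 1, and take the least loaded of all $B$ bins in T3. Then (6) always holds, so Lemmas 8 and 9 remain valid.

The committee contains at most $\max_bX_b$ honest players. Each $X_b$ is dominated by a binomial variable with mean $h/B$, and $h\ge2^\rho$. Hence

$$\mathbf E\max_bX_b\le\frac{2h}B+hB\,e^{-h/(3B)}\le\frac{3h}B .$$

Averaged over the honest players, the probability of joining a committee is thus at most $3/B\le R/B$. The proof of Lemma 7 now bounds the mean cost. □

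### 5.3 Players who leave

In [3], a player stops once it finds a good object. Call an algorithm *halting* if, after the round in which a player first probes a good object, that player makes no probes and posts only empty messages. Against such an algorithm, the adversary need not keep up its lies from one epoch to the next.

**Theorem 12** *If $L\le1/\alpha-2$, every halting algorithm has mean cost at least $1/(2\beta)$, even with a public coin. Searching alone is therefore optimal within a factor of 2.*

**Proof:** Let $g$ be uniform among all $M$ blocks. In every epoch, assign $L+2$ virtual threads to each honest player $j$, and leave the rest empty. This is possible because $(L+2)h\le n$.

One of $j$'s threads is empty. It represents every copy $j_x$ that halted in an earlier epoch. The other $L+1$ begin by following $j_0$. Whenever a pair $(j,x)$ splits, one of those still following $j_0$ switches to $j_x$. There are at most $L$ switches in an epoch, so one thread follows $j_0$ throughout.

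Every copy is thus represented in every round, and the virtual billboard does not depend on $g$. Lemma 1 and (1) give the bound. Probing random objects costs $1/\beta$. □

## 6 Conclusion and open problems

In the model of Section 2, linking posts for $\lceil1/\alpha\rceil$ rounds is as good as permanent identity, up to a constant factor in the number of probes. Below that length, the added term in the cost is proportional to the shortfall $1/\alpha-L$.

Several questions remain. First, Theorem 3 relies on exact copies of honest threads. Our algorithm still works if the billboard hands each player a fresh serial number in every epoch, or if the adversary cannot see the current round, but our lower bound proof does not. Where is the threshold in those models? The proof also does not apply to computationally bounded adversaries, against which players could relink their posts by signing them.

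Second, can the individual cost, and not only the mean cost, be made $O(F)$ with private coins? Third, how many rounds does an algorithm with optimal cost need? Finally, what is the optimal cost of halting algorithms when $L>1/\alpha-2$?

## References

[1] J. Augustine, J. Biju, S. Meir, D. Peleg, S. Ramachandran, and A. Thiruvengadam. Byzantine resilient computing with the cloud. arXiv:2309.16359, 2023.

[2] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *Proc. 5th ACM Conf. on Electronic Commerce (EC)*, pages 112–119, 2004.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *Proc. 25th IEEE Int. Conf. on Distributed Computing Systems (ICDCS)*, 2005.

[4] J. Camenisch, S. Hohenberger, M. Kohlweiss, A. Lysyanskaya, and M. Meyerovich. How to win the clone wars: Efficient periodic n-times anonymous authentication. In *Proc. ACM Conf. on Computer and Communications Security (CCS)*, 2006.

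[5] C. Delporte-Gallet, H. Fauconnier, R. Guerraoui, A.-M. Kermarrec, E. Ruppert, and H. Tran-The. Byzantine agreement with homonyms. In *Proc. ACM Symp. on Principles of Distributed Computing (PODC)*, 2011.

[6] U. Feige. Noncryptographic selection protocols. In *Proc. 40th IEEE Symp. on Foundations of Computer Science (FOCS)*, 1999.

[7] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1):26–39, 1986.

[8] E. J. Friedman and P. Resnick. The social cost of cheap pseudonyms. *J. Economics and Management Strategy*, 10(2):173–199, 2001.

[9] S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. In *Proc. Int. Conf. on Machine Learning (ICML)*, 2021.

[10] M. Meister and G. Valiant. A data prism: Semi-verified learning in the small-α regime. In *Proc. Conf. on Learning Theory (COLT)*, 2018.
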